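# Short Proofs for Makespan Scheduling with Low Rank Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum makespan scheduling when each processing time is the inner product of two given non-negative $D$-dimensional vectors, one for the job and one for the machine. Bhaskara, Krishnaswamy, Talwar and Wieder gave a quasi-polynomial approximation scheme for $D=2$. They also proved APX-hardness for $D=4$ and hardness of approximation below $3/2$ for $D=7$. We give short, self-contained proofs of these results.

Our main contribution is the proof for $D=2$. It replaces a recursive geometric decomposition and its three subroutines by one exchange argument and one pass over the machines. For fixed $\varepsilon$, it finds a $(1+\varepsilon)$-approximate schedule of $n$ jobs in time $n^{O(\log n)}$ times a polynomial in the input length. Both hardness results follow from a single reduction, which reproves the known $3/2$ bound for $D=4$.

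## 1 Introduction

In makespan minimization, $n$ jobs must be distributed among $m$ machines, and job $j$ takes time $p_{ij}\ge 0$ on machine $i$. The load of a machine is the total time of its jobs. We want the largest load, the *makespan*, to be as small as possible.

The difficulty of the problem depends on the matrix $(p_{ij})$. Rank one is the case of *related machines*, for which Hochbaum and Shmoys [5] gave a PTAS. For arbitrary matrices, or *unrelated machines*, Lenstra, Shmoys and Tardos [7] gave a 2-approximation and showed that any factor below $3/2$ is NP-hard. Bhaskara et al. [1] studied the ranks in between. They found that rank two admits a quasi-polynomial approximation scheme (QPTAS), while rank four is already APX-hard. This paper gives elementary explanations of both facts.

### 1.1 Motivation

Rank two describes jobs that consume two resources, such as a sequential phase and a parallel phase. The obstacle to an approximation scheme is that sizes and speeds may range over arbitrarily many scales in each coordinate. Rounding therefore does not leave few job types.

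The algorithm of [1] deals with this by recursively splitting the Pareto curve of the machines into sub-instances. It uses separate procedures for machines of bounded aspect ratio, for instances with one dominating machine, and for machines on a few axis-parallel lines. The first of these calls the algorithms of [5] and [7]. We show that all of this can be avoided by sorting the machines by the *ratio* of their two coordinates.

### 1.2 Problem Definition

An instance $I$ of $\mathsf{LRS}(D)$ consists of a *size vector* $\mathbf u_j\in\mathbb Q_{\ge0}^D$ for each job and a *speed vector* $\mathbf v_i\in\mathbb Q_{\ge 0}^D$ for each machine. The processing times are $p_{ij}=\mathbf u_j\cdot\mathbf v_i$. A schedule $\sigma$ maps jobs to machines. We write $\mathrm{OPT}$ for the minimum makespan and $|I|$ for the length of the input in binary.

### 1.3 Related Work

The hardness results of [1] have since been strengthened. Chen, Ye and Zhang [3] obtained the factor $3/2$ for rank four, using a tailored variant of 3-dimensional matching. Chen, Marx, Ye and Zhang [2] proved APX-hardness for rank three. Maack, Pukrop and Rodriguez Rasmussen [9] raised this to $3/2$, and their work also yields another proof for rank four. For rank two, we know of no earlier QPTAS other than that of [1].

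Our algorithm borrows several ideas. From [1] we take the removal of negligible jobs and the geometric rounding. We also take the observation that jobs differing only in a negligible coordinate can be used in sorted order, so that it suffices to count them. Dynamic programming along a sorted list of machines appears in [5] and in a base case of [1]. Jansen, Maack and Solis-Oba [6] exploit having few classes of jobs across each cut for restricted assignment.

Our reduction uses the graph balancing gadget of Ebenlendr, Krčál and Sgall [4]. It singles out a machine by a pair of reciprocal coordinates, as in [1, 3]. Closely related is the $3/2$ bound of Maack and Jansen [8] for restricted assignment with four resources, a problem that embeds approximately in rank five. As we recall it, their proof rests on the same gadget.

### 1.4 Our Results

Our main result, Theorem 3.1, is a QPTAS for all instances of $\mathsf{LRS}(2)$. It implies Theorem 4.1 of [1]. The new ingredients are the order on the machines and a rounding of the processing times under which the exchange argument loses nothing. The proof uses no other algorithm as a subroutine. For fixed $\varepsilon$ and $m$ polynomial in $n$, it also lowers the exponent in the running time from the $O(\log^3 n)$ of [1] to $O(\log n)$.

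Theorem 2.1 gives the factor $3/2$ for every $D\ge4$, and so contains both hardness results of [1]. The statement is due to [3], and only the proof is new. It has two kinds of machines, two kinds of jobs and no error terms. We do not treat rank three, or the special cases for which [1] gives polynomial-time schemes.

## 2 Hardness Results

**Theorem 2.1.** *For every $D\ge4$, it is NP-hard to distinguish instances of $\mathsf{LRS}(D)$ with $\mathrm{OPT}\le2$ from those with $\mathrm{OPT}\ge3$. Hence approximation within any factor below $3/2$ is NP-hard.*

*Proof.* Vectors can be padded with zeros, so let $D=4$. We reduce from satisfiability of formulas in which every clause has two or three literals and every literal occurs at most twice. This problem is NP-hard by Tovey's substitution [10]: in a 3SAT formula, replace the $d$ occurrences of each variable by new variables $z_1,\dots,z_d$, and add the clauses $(z_1\vee\neg z_2),\dots,(z_d\vee\neg z_1)$.

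**Machines.** The $k$th variable has one machine for each of its two literals, at positions $s=4k-1$ and $s=4k+1$. The $c$th clause has one machine, at position $t=2c$. The speed vectors of literal and clause machines are, respectively,
$$\tfrac12\,(3^{s},3^{-s},0,0)\qquad\text{and}\qquad \tfrac12\,(0,0,3^{t},3^{-t}).$$

**Jobs.** Write $[\alpha,s;\beta,t]$ for the size vector $(\alpha3^{-s},\alpha3^{s},\beta3^{-t},\beta3^{t})$.

- The $k$th variable has a *variable job* $[\tfrac65,4k;3,0]$.
- Each occurrence of a literal in a clause $C$ has an *occurrence job* $[1,s;4-|C|,t]$, where $s$ and $t$ are the positions of the literal and of $C$.

All these numbers have polynomially many bits.

**Processing Times.** Let $f(r)=(3^r+3^{-r})/2$. The job $[\alpha,s;\beta,t]$ takes time $\alpha f(s-s')$ on the literal machine at $s'$, and time $\beta f(t-t')$ on the clause machine at $t'$. We have $f(0)=1$, $f(\pm1)=5/3$, and $f(r)>3$ for $|r|\ge2$. This gives the following.

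**Observation 1.** *A variable job takes time 2 on the machines of its two literals. An occurrence job takes time 1 on the machine of its literal and time $4-|C|$ on the machine of its clause $C$. All other processing times are at least 3.*

**Completeness.** Given a satisfying assignment, put each variable job on its false literal. In each clause choose one true literal. Put that occurrence job on the literal's machine, and the other occurrence jobs of the clause on the clause machine. A false literal has load 2, a true literal has load at most 2, and a clause $C$ has load $(|C|-1)(4-|C|)=2$.

**Soundness.** Suppose the makespan is below 3. Then every job is on one of the two machines listed for it in Observation 1. Declare a literal false when its machine holds the variable job. A clause $C$ cannot hold all its occurrence jobs, since $|C|(4-|C|)\ge3$. So one of them is on its literal's machine. That machine cannot also hold the variable job, so the literal is true and $C$ is satisfied. ∎

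## 3 Algorithmic Results: The General LRS(2) Problem

**Theorem 3.1.** *For every $\varepsilon\in(0,\frac12]$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for $\mathsf{LRS}(2)$ with running time*
$$n^{O(\varepsilon^{-2}\log(1/\varepsilon)\log(n/\varepsilon))}\cdot|I|^{O(1)}.$$

It suffices to obtain the factor $1+5\varepsilon$ when $n\ge2$ and $1/\varepsilon$ is an integer that is at least 4. In this range, $(1+\varepsilon)^3\le1+4\varepsilon\le2$.

**Notation.** Job $j$ has vector $(a_j,b_j)$ and machine $i$ has vector $(x_i,y_i)$, so $p_{ij}=a_jx_i+b_jy_i$.

**Canonical Instances.** We prepare the instance in four steps.

1. Let $\mu=\max_j\min_i p_{ij}$. Putting each job on its fastest machine shows that $\mu\le\mathrm{OPT}\le n\mu$. If $\mu=0$, that schedule is optimal. Otherwise divide all job vectors by $\mu$, so that $1\le\mathrm{OPT}\le n$. From now on, $p_{ij}$ and $\mathrm{OPT}$ refer to this scaled instance.

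2. Set aside every job with $\min_i p_{ij}<\varepsilon/n$. At the end, each of them goes to its fastest machine, which adds at most $\varepsilon$ to the makespan. Let $J$ be the set of remaining jobs.

3. Replace every zero coordinate, of a job or a machine, by $\varepsilon^2/(2nH)$, where $H\ge1$ is an upper bound on all coordinates. Each processing time grows by at most $\varepsilon^2/n\le\varepsilon p_{ij}$. Then round every $a_j$ and $b_j$ up to an integer power of $1+\varepsilon$.

4. Using the new coordinates, define
$$q_{ij}=g(a_jx_i,\;b_jy_i),\qquad\text{where}\quad g(X,Y)=\max\{X+Y,\;(1+\varepsilon)X,\;(1+\varepsilon)Y\}.$$

The function $g$ is non-decreasing in both arguments and lies between $X+Y$ and $(1+\varepsilon)(X+Y)$. We use it because it ignores a negligible argument completely:
$$g(X,Y)=(1+\varepsilon)Y\ \text{ if } X\le\varepsilon Y,\qquad g(X,Y)=(1+\varepsilon)X\ \text{ if } Y\le\varepsilon X. \tag{3.1}$$

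For every machine $i$ and every $j\in J$ we now have
$$\varepsilon/n\;\le\; p_{ij}\;\le\; a_jx_i+b_jy_i\;\le\; q_{ij}\;\le\;(1+\varepsilon)^3p_{ij}. \tag{3.2}$$
So the instance with jobs $J$ and times $q_{ij}$ has optimum at most $(1+\varepsilon)^3\mathrm{OPT}\le2n$. We will solve this instance *exactly*. After the jobs of Step 2 are added, the true makespan is then at most $(1+\varepsilon)^3\mathrm{OPT}+\varepsilon\le(1+5\varepsilon)\mathrm{OPT}$. In the rest of the section, times and loads are measured by $q$.

**Outline of the algorithm.** Number the jobs of $J$ in non-decreasing order of $a_j/b_j$. Number the machines in non-decreasing order of $y_i/x_i$. We show that, in one optimal schedule and for every $k$, the set of jobs on the first $k$ machines belongs to a short list that can be computed in advance. A dynamic program then chooses one set from each list.

### 3.1 The Jobs at a Cut

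Fix $k$ with $1\le k<m$. The *cut* $k$ separates the *left* machines $i\le k$ from the *right* machines $i>k$. While discussing this cut, we multiply every $b_j$ by $\rho=y_k/x_k$ and divide every $y_i$ by $\rho$. This changes neither the products $b_jy_i$ nor the two orders, and it gives
$$y_i\le x_i\ \text{ on left machines},\qquad x_i\le y_i\ \text{ on right machines}. \tag{3.3}$$

Call a job *free* at the cut if it takes time at most $2n$ on some left machine and also on some right machine. Every other job lies on the same side in all optimal schedules. Let $L_k$ be the set of jobs that are forced to the left, meaning that they take time more than $2n$ on every right machine.

The *type* of a free job $j$ at the cut is
$$(0,b_j)\ \text{ if } a_j\le\varepsilon b_j,\qquad (a_j,0)\ \text{ if } b_j\le\varepsilon a_j,\qquad (a_j,b_j)\ \text{ otherwise}.$$

**Lemma 3.1.** *At each cut there are at most $K=O(\varepsilon^{-2}\log(1/\varepsilon)\log(n/\varepsilon))$ types.*

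*Proof.* Let $w_j=\max\{a_j,b_j\}$, and let $j$ and $j'$ be free. Suppose first that $w_j=a_j$, and choose a left machine $i$ with $q_{ij}\le2n$. By (3.2) and (3.3),
$$w_jx_i\le 2n\qquad\text{and}\qquad \varepsilon/n\le a_{j'}x_i+b_{j'}y_i\le2w_{j'}x_i .$$
Hence $w_j\le(4n^2/\varepsilon)\,w_{j'}$. If $w_j=b_j$, the same bound follows by choosing a right machine and using $y_i$ in place of $x_i$.

So the values $w_j$ of the free jobs are within a factor $4n^2/\varepsilon$ of each other. Each of the two coordinates ranges over a geometric progression with ratio $1+\varepsilon$. The larger coordinate $w$ of a type therefore has $O(\varepsilon^{-1}\log(n/\varepsilon))$ possible values. The other coordinate is 0 or lies in $(\varepsilon w,w]$, which leaves $O(\varepsilon^{-1}\log(1/\varepsilon))$ values. ∎

A *prefix* of a type consists of the $r$ lowest-numbered jobs of that type, for some $r\ge0$.

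**Lemma 3.2.** *There is an optimal schedule in which, for every cut and every type at that cut, the jobs of that type on the left machines form a prefix.*

*Proof.* Among the optimal schedules, choose $\sigma$ to maximize $\sum_j j\,\sigma(j)$. If the lemma fails for $\sigma$, there are a cut $k$ and jobs $j<j'$ of the same type with $\sigma(j')\le k<\sigma(j)$. We claim that
$$q_{ij}\le q_{ij'}\ \text{ for left } i,\qquad q_{ij'}\le q_{ij}\ \text{ for right } i. \tag{3.4}$$
There are three cases.

- *Type $(a,b)$ with $a,b>0$.* The two jobs have the same vector.
- *Type $(0,b)$.* The order of the jobs gives $a_j\le a_{j'}\le\varepsilon b$. The first inequality holds because $g$ is monotone. On a right machine, both jobs take time $(1+\varepsilon)by_i$, by (3.3) and (3.1).
- *Type $(a,0)$.* The order of the jobs gives $b_{j'}\le b_j\le\varepsilon a$. The second inequality holds because $g$ is monotone. On a left machine, both jobs take time $(1+\varepsilon)ax_i$, by (3.3) and (3.1).

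By (3.4), exchanging $j$ and $j'$ increases no load, so the schedule stays optimal. But the exchange raises $\sum_j j\,\sigma(j)$ by $(j'-j)(\sigma(j)-\sigma(j'))>0$, a contradiction. ∎

### 3.2 The Dynamic Program

**State Information.** For $1\le k<m$, let $\mathcal S_k$ consist of all sets formed by taking $L_k$ together with one prefix of each type at cut $k$. By Lemma 3.1, $|\mathcal S_k|\le(n+1)^K$. Let $\mathcal S_0=\{\emptyset\}$ and $\mathcal S_m=\{J\}$.

Starting from $T_0(\emptyset)=0$, compute for $k=1,\dots,m$ and every $S\in\mathcal S_k$
$$T_k(S)=\min_{S'\in\mathcal S_{k-1},\ S'\subseteq S}\ \max\Big\{T_{k-1}(S'),\ \sum_{j\in S\setminus S'}q_{kj}\Big\},$$
where an empty minimum is $\infty$.

**Correctness.** Every chain $S_0\subseteq S_1\subseteq\dots\subseteq S_m$ with $S_k\in\mathcal S_k$ defines a schedule, in which machine $k$ receives $S_k\setminus S_{k-1}$. The value $T_m(J)$ is the least makespan of such a schedule, and backtracking finds a chain that attains it.

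The optimal schedule $\sigma$ of Lemma 3.2 arises in this way, from the sets $S_k=\{j:\sigma(j)\le k\}$. Indeed, its makespan is at most $2n$, so at each cut the jobs of $S_k$ that are not free are exactly those of $L_k$. The free jobs of $S_k$ form a prefix of each type. Thus the program returns an optimal schedule for the times $q_{ij}$.

**Running time.** The recurrence examines at most $m(n+1)^{2K}$ pairs $(S',S)$. All numbers have length polynomial in $|I|$ and $1/\varepsilon$. The total time is therefore $n^{O(K)}|I|^{O(1)}$, which proves Theorem 3.1. ∎

## 4 Open Problems

The question from [1] of whether $\mathsf{LRS}(2)$ has a PTAS is not settled here. For fixed $\varepsilon$, our algorithm is superpolynomial only because the free jobs at a cut can occupy $\Theta(\log n)$ different scales. It would be interesting to know whether the counts at these scales can be summarized by a constant number of polynomially bounded integers.

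## References

[1] A. Bhaskara, R. Krishnaswamy, K. Talwar and U. Wieder. Minimum makespan scheduling with low rank processing times. In *SODA*, 2013.

[2] L. Chen, D. Marx, D. Ye and G. Zhang. Parameterized and approximation results for scheduling with a low rank processing time matrix. In *STACS*, pages 22:1–22:14, 2017.

[3] L. Chen, D. Ye and G. Zhang. An improved lower bound for rank four scheduling. *Oper. Res. Lett.*, 42, 2014. See also: A note on scheduling with low rank processing times, arXiv:1306.3727.

[4] T. Ebenlendr, M. Krčál and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. In *SODA*, pages 483–490, 2008.

[5] D. S. Hochbaum and D. B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. *SIAM J. Comput.*, 17(3):539–551, 1988.

[6] K. Jansen, M. Maack and R. Solis-Oba. Structural parameters for scheduling with assignment restrictions. arXiv:1701.07242, 2017.

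[7] J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46:259–271, 1990.

[8] M. Maack and K. Jansen. Inapproximability results for scheduling with interval and resource restrictions. arXiv:1907.03526, 2019.

[9] M. Maack, S. Pukrop and A. Rodriguez Rasmussen. (In-)approximability results for interval, resource restricted, and low rank scheduling. arXiv:2203.06171, 2022.

[10] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8:85–89, 1984.
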